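\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof}. }
\newcommand{\epf}{\qquad$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\bf The Price of Linear Inequality Constraints for ALM and ADMM:\\[2pt]
Nearly Tight Bounds with Parallel Subproblems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\hrule\medskip
\noindent{\bf Abstract.}
The augmented Lagrangian method (ALM) and the alternating direction method of multipliers (ADMM)
treat linear equality constraints through subproblems in which the constraints appear only in a
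quadratic term. He, Xu and Yuan showed that the same subproblems, followed by a correction step,
also handle linear inequality constraints. In this paper, we determine how fast any method of this
kind can be. A method may give each constraint its own penalty parameter, change these parameters
freely, use any randomized correction with unlimited memory, and solve $W$ subproblems in parallel
in each round. For convex problems with $m$ inequality constraints and a centered starting point,
we prove that the optimal number of rounds for accuracy $\eps$ is
$\sqrt{m/\ln(mW)}\,\ln(1/\eps)$, up to powers of $\ln m$, over a range of $\eps$ that reaches
exponentially small values. Hence polynomially many parallel subproblems cannot improve the
exponent in the $\sqrt m$ bound of path-following methods, and a speed-up by a polynomial factor
requires exponentially many. We also show that, until nearly $\sqrt m$ rounds have been spent, the
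$O(1/k)$ rate of the scheme of He, Xu and Yuan is optimal up to a constant factor. The lower bounds
come from hiding the solution in a random tree of nested coordinate sets. They apply to any number
of blocks.
\medskip\hrule}

\section{Introduction}\label{sec:intro}

The augmented Lagrangian method (ALM) of Hestenes and Powell \cite{Hes,Powell}, and its splitting
version, the alternating direction method of multipliers (ADMM) of Glowinski and Marrocco
\cite{GM}, rest on one assumption: the objective function, or each of its blocks, can be minimized
once a quadratic function of the constraints is added to it. Both methods were designed for
equality constraints. An inequality can be turned into an equality by a slack variable, but this
creates a further block, and the ADMM with three blocks may diverge \cite{CHYY,XW}.

Consider the convex optimization problem with linear inequality constraints
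\begin{equation}\label{P}
\theta^*=\min\{\theta(x)\mid Ax\ge b,\ x\in\X\},
\end{equation}
where $\theta:\R^n\to\R$ is convex, $\X\subseteq\R^n$ is closed and convex, $A\in\R^{m\times n}$
and $b\in\R^m$. He, Xu and Yuan \cite{HXY} extended the ALM and the ADMM to \eqref{P} and to its
multiple-block versions without any slack block. For one block, their dual-primal scheme reads
\begin{equation}\label{HXY}
\left\{\begin{array}{l}
\tilde\lambda^k=[\lambda^k-\beta(Ax^k-b)]_+,\\[3pt]
\tilde x^k\in\arg\min\{\theta(x)-x^TA^T\tilde\lambda^k+\frac\beta2\|A(x-x^k)\|^2\mid x\in\X\},\\[3pt]
Ax^{k+1}=Ax^k-\nu(Ax^k-A\tilde x^k),\qquad
\lambda^{k+1}=\tilde\lambda^k+\beta(Ax^k-A\tilde x^k),
\end{array}\right.
\end{equation}
with $\beta>0$ and $\nu\in(0,1)$. Its merit is that the subproblem is the one used for equality
constraints. It has the form
\begin{equation}\label{sub}
\tilde x\in\arg\min\bigl\{\theta(x)-r^T(Ax-b)+\tfrac12(Ax-b)^TD(Ax-b)\mid x\in\X\bigr\},
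\end{equation}
where $r\in\R^m$ and $D=\beta I$. We allow $D$ to be any positive diagonal matrix, so that each row
has its own penalty parameter.

The subproblems for the two kinds of constraints are thus equally difficult, and what remains is to
count them. For equality constraints the count is trivial. If $\lambda^*$ is a Lagrange multiplier,
then a single subproblem with $r=0$ and $D=\beta I$ gives $\theta(\tilde x)\le\theta^*$ and
$\|A\tilde x-b\|\le\|\lambda^*\|/\beta$. For inequality constraints, one would like a large penalty
on the active rows and a small one on the others, but the active rows are unknown. There are many
ways to try to do better than \eqref{HXY}. One can adapt the penalty \cite{HYW}, choose it row by
row \cite{OSQP}, or design another correction step \cite{HY22}. One can also try a great many
penalties and multipliers in parallel and combine the results. Our purpose is to find out how much
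all these devices together can achieve.

The best general upper bound comes from interior point methods. The $O(\sqrt m\ln(1/\eps))$
iteration bound for linear programs and linear complementarity problems \cite{Ren,KMY} was extended
to nonsmooth objectives by Tran-Dinh, Kyrillidis and Cevher \cite{TKC}. With the logarithmic
barrier, their proximal Newton steps are subproblems of the form \eqref{sub}. Lee and Sidford
\cite{LS} replaced $m$ by the rank of $A$ for linear programs, up to logarithmic factors; this gives
no gain when the rank is of order $m$. The classical lower bounds for interior point methods
\cite{TY,DNT,AGV} concern particular updates, or iterates that stay near a central path. Oracle
lower bounds such as \cite{OX,DK} concern methods that only multiply by $A$ and $A^T$. Lower bounds
for parallel convex optimization begin with Nemirovski \cite{Nem}, and Bubeck et al.\ \cite{BJLLS}
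proved one of order nearly $\sqrt n$. Their oracle is local, whereas \eqref{sub} is a global
minimization in a metric chosen by the method. The bounds in \cite{WS,WWSMS} admit proximal steps,
but only in the Euclidean metric and for single terms of a sum.

We prove that, with $W$ subproblems per round, the optimal number of rounds is
\[
\sqrt{\frac{m}{\ln(mW)}}\;\ln\frac1\eps
\]
up to powers of $\ln m$; see Theorem \ref{main} for the range of $\eps$. To our knowledge, no lower
bound was available for methods that solve many subproblems \eqref{sub} per round. The difficulty is
that the constraints single out the coordinate directions. A solution therefore cannot be hidden by
a random rotation, as it is in \cite{BJLLS,WS,WWSMS}. It has to be hidden in a small set of
coordinates, and a method with $W\ge m$ can probe all coordinates in one round. We deal with this by
disclosing the hidden coordinates gradually, through a tree of nested random sets. Roughly, the
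method is told that the next $k$ stages of the problem lie among $k^2$ coordinates, which is just
too little information to speed up path following.

The paper is organized as follows. Section \ref{sec:VI} collects the preliminaries. Section
\ref{sec:frame} defines the class of methods and states the main theorem. Section \ref{sec:alg}
proves the upper bound. The hard problems are constructed in Section \ref{sec:hard} and analyzed in
Section \ref{sec:lower}. Section \ref{sec:pan} draws the consequences for the scheme \eqref{HXY}
and for multiple-block problems, and Section \ref{sec:con} concludes.

\section{Variational inequality characterization}\label{sec:VI}

We write $\one$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Products, quotients
and elementary functions of vectors, including $|u|$, are taken componentwise. The convex conjugate
of $f$ is denoted by $f^*$.

By the first-order optimality condition, $\tilde x$ solves \eqref{sub} if and only if the vectors
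$s=A\tilde x-b$ and $\lambda=r-Ds$ satisfy the variational inequality
\begin{equation}\label{VI}
\tilde x\in\X,\qquad \theta(x)-\theta(\tilde x)-(x-\tilde x)^TA^T\lambda\ge0,\quad\forall\,x\in\X.
\end{equation}
Let $\G$ be the set of all pairs $(A\tilde x-b,\lambda)$ for which \eqref{VI} holds. Solving
\eqref{sub} amounts to finding
\begin{equation}\label{query}
(s,\lambda)\in\G\qquad\hbox{with}\qquad Ds+\lambda=r.
\end{equation}

\begin{lemma}\label{mono}
Any two pairs in $\G$ satisfy $(s-s')^T(\lambda-\lambda')\ge0$, so \eqref{query} has at most one
solution. If \eqref{VI} holds with $s=A\tilde x-b\ge0$ and $\lambda\ge0$, then $\tilde x$ is
feasible and $\theta(\tilde x)-\theta^*\le s^T\lambda$.
\end{lemma}
\pf For the first assertion, add the two instances of \eqref{VI}. For the second, let $x$ in
\eqref{VI} be a solution of \eqref{P} and use $\lambda^T(Ax-b)\ge0$.\epf

Let $\mathcal P_m$ be the class of problems \eqref{P} that have a solution, for which all
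subproblems \eqref{sub} are solvable, and which come with a point $x^0$ such that $Ax^0-b=\one$ and
\eqref{VI} holds for $(\tilde x,\lambda)=(x^0,\one)$. This is the usual centered start, after a
scaling of the rows and of $\theta$. We put $\lambda^0=\one$. By Lemma \ref{mono},
$\theta(x^0)-\theta^*\le m$. A point $\bar x\in\X$ is called an \emph{$\eps$-solution} if
\[
A\bar x-b\ge-\eps\one\qquad\hbox{and}\qquad\theta(\bar x)-\theta^*\le\eps m.
\]

We also need the following standard consequences of \cite[Theorems 1 and 4]{Hoe}.

\begin{lemma}\label{hoef}
Let $Y$ be a sum of $k$ random numbers in $[0,1]$ that are either independent or drawn uniformly
without replacement from a finite list, and let $\mathbb EY\le M$. Then, for $a>0$ and
$0<\delta\le1$,
\[
\mathbb P(Y\ge M+a)\le e^{-2a^2/k},\qquad \mathbb P\bigl(Y\ge(1+\delta)M\bigr)\le e^{-\delta^2M/3}.
\]
\end{lemma}

\section{Prototypical algorithmic framework}\label{sec:frame}

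\subsection{Algorithmic framework}

We keep the prediction-correction structure of \cite{HXY} and drop every restriction on the
correction. A method knows $A$, $b$, $\X$ and $x^0$. It learns about $\theta$ through subproblems.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf One Round of a Method of Width $W$ for \eqref{P}.}
\begin{enumerate}
\item (Prediction Step) Given at most $W$ pairs $(D,r)$, with $D$ positive diagonal and
$r\in\R^m$, obtain for each of them a solution $\tilde x$ of \eqref{sub} and the value
$\theta(\tilde x)$.
\item (Correction Step) From everything obtained so far, by any deterministic or randomized rule,
choose the pairs $(D,r)$ of the next round, or stop and return a point $\bar x$.
\end{enumerate}
\end{minipage}}\end{center}

Let $\mathcal N(m,W,\eps)$ be the least number of rounds in which some method of width $W$ returns
an $\eps$-solution with probability at least $1/2$, for every problem in $\mathcal P_m$.

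\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $W\ge1$ and
$\tau=\sqrt{m/\ln(mW)}$. If $\exp(-c\tau/\ln^2m)\le\eps\le1/20$, then
\[
\frac{c}{\ln^2m}\;\tau\ln\frac1\eps\;\le\;\mathcal N(m,W,\eps)\;\le\;
C(\ln m)^{3/2}\;\tau\ln\frac1\eps .
\]
The upper bound is attained by a deterministic method. The lower bound holds already for $A=I$,
$b=0$ and $\X=\R^m$.
\end{theorem}

\subsection{Roadmap for the lower bound}\label{sec:road}

Let $A=I$, $b=0$ and $\X=\R^m$, so that $\G$ is the graph of $\partial\theta$. We shall build
$\theta$ by repeating one operation. Two convex functions $\ell,\ell':\R^m\to\R$ are called
\emph{compatible} if $\ell\le(\ell')^*$. For a convex function $f:\R^m\to\R$, define
\begin{equation}\label{clamp}
\mathcal C(f;\ell,\ell')=\max\bigl\{\ell,\ (\max\{f^*,\ell'\})^*\bigr\}.
\end{equation}

\begin{lemma}\label{persist}
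Let $\ell,\ell'$ be compatible and $f_+=\mathcal C(f;\ell,\ell')$. Then $f_+$ is finite and convex,
$f_+\ge\ell$ and $f_+^*\ge\ell'$. Moreover, if
\[
\lambda\in\partial f(x),\qquad f(x)\ge\ell(x),\qquad f^*(\lambda)\ge\ell'(\lambda),
\]
then $\lambda\in\partial f_+(x)$, $f_+(x)=f(x)$ and $f_+^*(\lambda)=f^*(\lambda)$.
\end{lemma}
\pf The function $\max\{f^*,\ell'\}$ is closed, proper and convex. Hence its conjugate $g$ is
proper, $g^*=\max\{f^*,\ell'\}$, $g\le f$ and $g\le(\ell')^*$. Thus $f_+=\max\{\ell,g\}$ is finite,
and compatibility gives $f_+\le(\ell')^*$, that is, $f_+^*\ge\ell'$. For the pair $(x,\lambda)$ we
have $f_+(x)\le f(x)$ and $f_+^*(\lambda)\le g^*(\lambda)=f^*(\lambda)$. Since
$f(x)+f^*(\lambda)=\lambda^Tx\le f_+(x)+f_+^*(\lambda)$, all these inequalities are
equalities.\epf

We shall draw random compatible pairs $(\ell_t,\ell_t')$ and set
$f_t=\mathcal C(f_{t-1};\ell_t,\ell_t')$. Suppose that the subproblems of round $t$ are solved with
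$f_t$ in place of $\theta$, and that each resulting pair $(x,\lambda)$ satisfies
\begin{equation}\label{test}
\ell_t(x)\ge\ell_j(x)\quad\hbox{and}\quad\ell_t'(\lambda)\ge\ell_j'(\lambda)
\qquad\hbox{for all }j>t.
\end{equation}
By Lemma \ref{persist}, these pairs are also the correct answers for the final function. The method
then advances by only one index per round. So the lower bound reduces to verifying compatibility
and \eqref{test}.

\subsection{Remarks}

Letting a method discover one random object per round is the strategy of Nemirovski \cite{Nem}, and
the idea of shielding the undiscovered objects by an auxiliary function appears in \cite{BJLLS}. For
a local oracle it is enough to modify the function by maxima. A subproblem with small $D$ searches
the whole space, so here the conjugate must be shielded as well. This is why \eqref{clamp} acts on
both $f$ and $f^*$.

The hard functions cannot be linear or quadratic when $W>m$ and $\X=\R^n$. In that case $\G$ is an
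affine subspace, and one round of $m+1$ subproblems determines it.

\section{A parallel primal-dual variant of the ALM for \eqref{P}}\label{sec:alg}

In this section we prove the upper bound. The method takes long steps along the central path. After
such a step only a few rows need a substantially different penalty, and all possibilities are tried
in parallel.

\subsection{Central path}

Write a pair with $s>0$ and $\lambda>0$ as $s=\omega e^{v}$, $\lambda=\omega e^{-v}$, where
$\omega=\sqrt{s\lambda}$ and $v=\frac12\ln(s/\lambda)$. For two such pairs in $\G$,
\[
0\le(s-s')^T(\lambda-\lambda')
=\|\omega-\omega'\|^2-\sum_i\omega_i\omega_i'\bigl(2\cosh(v_i-v_i')-2\bigr),
\]
and therefore
\begin{equation}\label{path}
\sum_i\omega_i\omega_i'(v_i-v_i')^2\le\|\omega-\omega'\|^2.
\end{equation}
A pair in $\G$ with $\omega=\mu\one$ is called \emph{central}. It is unique by \eqref{path}, and we
denote its vector $v$ by $v(\mu)$.

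Fix $g\in\R^m$, $\mu>0$ and $B>0$, and let $\Pi$ be the projection onto $[-B,B]^m$. For
$\zeta\in[-B,B]^m$, one subproblem with $D=\mathrm{diag}(e^{-2g})$ yields the pair
$(s,\lambda)\in\G$ with
\begin{equation}\label{inner}
e^{-g}s+e^{g}\lambda=2\mu\sqrt{\one+\zeta^2}.
\end{equation}
Define $\Phi_{g,\mu}(\zeta)=\Pi\bigl((e^{-g}s-e^g\lambda)/(2\mu)\bigr)$. This is a truncated
Peaceman-Rachford step \cite{LM}. The existence of the central path is classical
(cf.\ \cite{Gul}), and it follows at once from the contraction property below.

\begin{lemma}\label{contr}
The map $\Phi_{g,\mu}$ is a contraction with factor $B/\sqrt{1+B^2}$. The central pair exists for
every $\mu\in(0,1]$. If $\zeta^*=\sinh(v(\mu)-g)$ lies in $[-B,B]^m$, then $\zeta^*$ is the fixed
point of $\Phi_{g,\mu}$, and \eqref{inner} with $\zeta=\zeta^*$ yields the central pair.
\end{lemma}
\pf Put $p=e^{-g}s+e^g\lambda$ and $q=e^{-g}s-e^g\lambda$. For two pairs in $\G$,
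\begin{equation}\label{nonexp}
\|p-p'\|^2-\|q-q'\|^2=4(s-s')^T(\lambda-\lambda')\ge0.
\end{equation}
The slope of $\sqrt{1+\zeta^2}$ on $[-B,B]$ is at most $B/\sqrt{1+B^2}$, which proves the first
assertion. A central pair has $p=2\mu\cosh(v(\mu)-g)$ and $q=2\mu\sinh(v(\mu)-g)$, which proves the
last one.

For existence, fix $\mu_0\in(0,1]$ and take $g=0$ and $B>B_0:=\sinh\sqrt{m/\mu_0}$. The fixed point
$\zeta(\mu)$ is continuous on $[\mu_0,1]$, and $\zeta(1)=0$ because $(\one,\one)\in\G$. Whenever
$\|\zeta(\mu)\|_\infty<B$, the projection is inactive, so $q=2\mu\zeta(\mu)$ and the pair is
central. Comparing it with $(\one,\one)$ in \eqref{path} gives $\|\zeta(\mu)\|_\infty\le B_0$. By
continuity, $\|\zeta(\mu)\|_\infty\le B_0$ on all of $[\mu_0,1]$.\epf

\subsection{Algorithm}

Let $B=\sinh1$, $v^0=0$, $\mu_0=1$, and
\[
j_0=\Bigl\lfloor\frac{\ln W}{\ln(2m+1)}\Bigr\rfloor,\qquad
\eta=\min\Bigl\{\frac12,\ \frac13\sqrt{\frac{j_0+1}m}\Bigr\},\qquad
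J=\lceil4\ln(40\sqrt m)\rceil+1.
\]

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
{\bf A Parallel Primal-Dual Variant of the ALM for \eqref{P}.}
\begin{enumerate}
\item (Prediction Step) Set $\mu=\mu_{k+1}=(1-\eta)\mu_k$. In parallel for all
$\Delta\in\mathbb Z^m$ with $\|\Delta\|_1\le j_0$, put $g=v^k+\Delta$, apply $\Phi_{g,\mu}$ $J$ times
starting from $\zeta=0$, and keep the triple $(\tilde x,s,\lambda)$ of the last subproblem.
\item (Correction Step) Select any of these triples that satisfies
\begin{equation}\label{accept}
s>0,\qquad\lambda>0,\qquad\|\sqrt{s\lambda}-\mu\one\|\le\mu/4,
\end{equation}
and set $x^{k+1}=\tilde x$ and $v^{k+1}=\frac12\ln(s/\lambda)$.
\end{enumerate}
\end{minipage}}\end{center}

\begin{remark}
There are at most $(2m+1)^{j_0}\le W$ vectors $\Delta$. Hence one iteration consists of $J$ rounds
of width $W$.
\end{remark}

\subsection{Convergence}

\begin{theorem}\label{upper}
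For every problem in $\mathcal P_m$, some triple satisfies \eqref{accept} at each iteration. The
iterates are feasible, and $\theta(x^k)-\theta^*\le2m(1-\eta)^{2k}$.
\end{theorem}
\pf We show by induction that $\|v^k-v(\mu_k)\|\le1/2$. This holds for $k=0$. By \eqref{path},
\[
\|v(\mu_{k+1})-v(\mu_k)\|^2\le\frac{m\eta^2}{1-\eta}\le\frac29(j_0+1).
\]
Let $\Delta$ be obtained by rounding $v(\mu_{k+1})-v(\mu_k)$ to the nearest integers. Rounding at
most doubles absolute values, so $\|\Delta\|_1\le\|\Delta\|^2<j_0+1$, and this $\Delta$ is tried.
For it we have $\|g-v(\mu)\|_\infty\le1$, so Lemma \ref{contr} applies. The contraction factor is
$\tanh1<e^{-1/4}$. Hence the last subproblem is solved at a point with
$\|\zeta-\zeta^*\|\le(\sinh1)/40<1/32$.

Let $(s^*,\lambda^*)$ be the central pair for $\mu$. By \eqref{nonexp}, the vectors
$e^{-g}(s-s^*)$ and $e^g(\lambda-\lambda^*)$ have norm at most $2\mu\|\zeta-\zeta^*\|$. All entries
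of $e^{-g}s^*$ and $e^g\lambda^*$ are at least $\mu/e$. Thus $s/s^*$ and $\lambda/\lambda^*$ are
within distance $e/16$ of $\one$. Each entry of $\sqrt{s\lambda}/\mu$ lies between the corresponding
entries of these two vectors. Since $\sqrt2\,e/16<1/4$, condition \eqref{accept} holds.

Finally, for any triple satisfying \eqref{accept}, inequality \eqref{path} gives
$\frac34\|v^{k+1}-v(\mu_{k+1})\|^2\le\frac1{16}$, which completes the induction. Also
$s^T\lambda\le2m\mu_{k+1}^2$, and Lemma \ref{mono} gives the error bound.\epf

An $\eps$-solution is thus found in $J\lceil\ln(2/\eps)/(2\eta)\rceil$ rounds. Since
$j_0+1\ge\ln(mW)/(2\ln(2m+1))$, this proves the upper bound in Theorem \ref{main}.

\section{A family of hard problems}\label{sec:hard}

From now on $A=I$, $b=0$ and $\X=\R^m$. The construction uses randomness at two levels. A random
tree selects groups of coordinates, and a random signed vector is placed in each selected group.

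\subsection{Random vectors in a group}

Let $\delta=2^{-16}$, let $k_0$ be a large multiple of $2/\delta$, and let $n_0=k_0^2$. Draw
$I\subset\{1,\dots,n_0\}$ uniformly among the sets of size $k_0$, draw independent uniform signs
$\sigma_i$, and set
\begin{equation}\label{u}
u=k_0^{-1/2}\sum_{i\in I}\sigma_ie_i\in\R^{n_0},\qquad\|u\|=1.
\end{equation}
Given a positive diagonal matrix $D$ of order $n_0$ and $r\in\R^{n_0}$, we call $u$ \emph{good} for
$(D,r)$ if all $x,\lambda\in\R^{n_0}$ with
\begin{equation}\label{struct}
Dx+\lambda=r\qquad\hbox{and}\qquad ax-(1-a)\lambda\in\R u\quad\hbox{for some }a\in[0,1]
\end{equation}
satisfy $|u|^Tx\le\|x\|/32$ and $|u|^T\lambda\le\|\lambda\|/32$. In words, the answer to a subproblem
may point along $u$, but it cannot at the same time point along $|u|$.

\begin{lemma}\label{group}
If the absolute constant $k_0$ is large enough, then for every $(D,r)$ the vector $u$ is good with
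probability at least $1-2^{-10}$.
\end{lemma}
\pf Put $w_i(a)=1/(a+(1-a)D_{ii})$. Solving \eqref{struct} gives, for some $\vartheta\in\R$,
\[
x_i=w_i(a)\bigl((1-a)r_i+\vartheta u_i\bigr),\qquad
\lambda_i=w_i(a)\bigl(ar_i-\vartheta D_{ii}u_i\bigr).
\]
Both $w_i(a)$ and $D_{ii}w_i(a)$ are monotone functions of $D_{ii}$. Hence each of $x$ and $\lambda$
is a vector $v$ of the form
\[
v_i=\xi_i\ \ (i\notin I),\qquad v_i=\xi_i+\sigma_i\omega_i\ \ (i\in I),
\]
where $|\xi_i|$ is a fixed multiple of $|r_i|w_i(a)$, and the $\omega_i$ have a common sign and are
monotone in $D_{ii}$.

Let $B_a$ consist of the $\delta n_0/2$ indices with the largest values $|r_i|w_i(a)$, ties being
broken by index. The comparison of two such values is decided by the sign of an affine function of
$a$. So there are at most $n_0^2$ different sets $B_a$. List $I$ in the order of increasing
$D_{ii}$, again breaking ties by index. By Lemma \ref{hoef}, except with probability
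$(n_0^2+2k_0^2)e^{-\delta^2k_0/2}\le2^{-10}$, the following two statements hold:
\begin{enumerate}
\item[(a)] $|I\cap B_a|\le\delta k_0$ for all $a\in[0,1]$;
\item[(b)] $|\sum_{i\in I'}\sigma_i|\le\delta k_0$ for every interval $I'$ of the list.
\end{enumerate}

Assume (a) and (b), and normalize $\|v\|=1$. For large $k_0$, the set $B_a\setminus I$ has at least
$k_0/\delta$ elements, and $v_i=\xi_i$ on it. Therefore
\[
|\xi_i|\le\sqrt{\delta/k_0}\qquad\hbox{for all }i\notin B_a.
\]
Let $I_1$ be the $2\delta k_0$ indices at the end of the list where $|\omega_i|$ is largest. By (a),
at least $\delta k_0$ of them lie outside $B_a$, and one of these has
$|v_i|\le1/\sqrt{\delta k_0}$. It follows that $|\omega_i|\le\bar\omega:=2/\sqrt{\delta k_0}$ on
$I\setminus I_1$. By (b) and summation by parts,
$|\sum_{i\in I\setminus I_1}\sigma_i\omega_i|\le\delta k_0\bar\omega$. Deleting the indices of $B_a$
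changes this sum by at most $\delta k_0\bar\omega$. The set $I_2=I_1\cup(I\cap B_a)$ has at most
$3\delta k_0$ elements, so
\[
\sum_{i\in I}v_i=\sum_{i\in I_2}v_i+\sum_{i\in I\setminus I_2}\xi_i
+\sum_{i\in I\setminus I_2}\sigma_i\omega_i
\le\sqrt{3\delta k_0}+\sqrt{\delta k_0}+2\delta k_0\bar\omega\le7\sqrt{\delta k_0}.
\]
Thus $|u|^Tv\le7\sqrt\delta<1/32$.\epf

We fix such a $k_0$ and form $\lfloor m/n_0\rfloor$ disjoint \emph{groups} of $n_0$ coordinates
each. The subvector of $x$ on a group $g$, or on a set $Z$ of groups, is denoted by $x_g$ or $x_Z$.

\subsection{Nested pools}

Let $\kappa=\log_2m$, let $h$ be the least integer with $2^h\ge64\sqrt\kappa$, and let
\[
K=\bigl\lceil72\cdot4^h\kappa^2\ln(mW)\bigr\rceil .
\]
Integers $L\ge0$ and $P\ge1$ are called \emph{admissible} if
\begin{equation}\label{adm}
2n_0\,4^{L+h}K\le m\qquad\hbox{and}\qquad P\le2^L.
\end{equation}
We fix admissible $L,P$ and put $R=2^LP$. Note that $L+h\le\kappa$ and $R\le m$.

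A \emph{pool} of height $d$ is a set of $4^dK$ groups. A pool of height $d\ge1$ is \emph{split} as
follows. If $d>h$, it receives two disjoint children of height $d-1$, drawn as a uniformly random
ordered pair of subsets. If $d\le h$, it receives one uniformly random child of height $d-1$. In
both cases each child is a uniformly random quarter of its parent.

The construction runs in $P$ phases. Each phase takes the first $4^{L+h}K$ unused groups as its
root, and it traverses the resulting tree depth first, splitting a pool when the pool is first
visited. When a pool of height $0$ is reached, an independent vector $u_g$ as in \eqref{u} is drawn
on each of its $K$ groups. These groups are then \emph{used}, and a \emph{stage} ends. Thus there
are $2^L$ stages in each phase and $R$ stages in all. By \eqref{adm}, enough unused groups are
always available. At the end of stage $t$, we denote by
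\begin{itemize}
\item $S_t$ the pool of height $0$ just reached;
\item $F_t$ the set of unused groups, $F_0$ being the set of all groups;
\item $\mathcal Z_t$ the family of pools that have been created but not yet visited.
\end{itemize}
The family $\mathcal Z_t$ consists of at most $L$ disjoint subsets of $F_t$, each of height at least
$h$. It is empty at the end of a phase.

For a set $Z$ of groups and $\gamma>0$, define the seminorm
\begin{equation}\label{rho}
\rho_{Z,\gamma}(x)=\min_{x'}\Bigl\{\gamma\|x'_Z\|+\sum_{g\in Z}\|x_g-x'_g\|\Bigr\}.
\end{equation}
This is a group version of the interpolation norm between $\ell_1$ and $\ell_2$, a familiar tool for
the tails of random sums \cite{MS}. It is invariant under orthogonal transformations of any single
group. By the triangle and Cauchy-Schwarz inequalities,
\begin{equation}\label{sand}
\sum_{g\in Z}w_g\|x_g\|\;\le\;\rho_{Z,\gamma}(x)\;\le\;
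\min\Bigl\{\gamma\|x_Z\|,\ \sum_{g\in Z}\|x_g\|\Bigr\}
\qquad\hbox{if }0\le w\le\one,\ \|w\|\le\gamma.
\end{equation}
For a pool $Z$ of height $d$, we write $\rho_Z=\rho_{Z,\gamma_d}$, where
\[
\gamma_d=\sqrt K\;2^{-\min\{d,h\}}(1+1/\kappa)^{d/2}.
\]
Then $\gamma_d\ge2^{-h}\sqrt K$ for all $d$, and
$\gamma_d\le\gamma_{L+h}\le2^{1-h}\sqrt K$ for $h\le d\le L+h$. Also, \eqref{sand} gives
$\rho_{S_t}(x)=\sum_{g\in S_t}\|x_g\|$.

The next lemma is what makes the construction resist parallel probing. Its failure probability is
tiny for every $x$, including vectors supported on one coordinate.

\begin{lemma}\label{split}
Fix $x\in\R^m$ and a pool $Z$ of height $d\ge1$. With probability at least $1-2(mW)^{-6}$, the
splitting of $Z$ satisfies
\begin{equation}\label{children}
\sum_{Z'\ \mathrm{child\ of}\ Z}\rho_{Z'}(x)\le\rho_Z(x).
\end{equation}
\end{lemma}
\pf Let $x'$ be a minimizer in \eqref{rho} for $\gamma=\gamma_d$. We use the same $x'$ for the
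children. Since they are disjoint, it suffices to show that
$\gamma_{d-1}\sum_{Z'}\|x'_{Z'}\|\le\gamma_d\|x'_Z\|$. By the definition of $\gamma_d$, this follows
if every child satisfies
\begin{equation}\label{quarter}
\|x'_{Z'}\|^2\le\tfrac14(1+1/\kappa)\|x'_Z\|^2.
\end{equation}
We may assume $x'_Z\ne0$. Replacing $x'_g$ by $(1-a)x'_g$, with $a\downarrow0$, changes the
objective in \eqref{rho} by at most $a(\|x'_g\|-\gamma_d\|x'_g\|^2/\|x'_Z\|)+o(a)$. By minimality,
the numbers $\gamma_d^2\|x'_g\|^2/\|x'_Z\|^2$, $g\in Z$, therefore lie in $[0,1]$. Their sum over a
random quarter of $Z$ has mean $\gamma_d^2/4$. By Lemma \ref{hoef}, \eqref{quarter} fails for a given
child with probability at most $\exp(-\gamma_d^2/(12\kappa^2))\le(mW)^{-6}$.\epf

\subsection{The objective function}

For a stage $t$ of phase $p\in\{1,\dots,P\}$, let
\[
H_t=2^{1-p}\sqrt m,\qquad\alpha_t=H_t/\sqrt K,\qquad U_t=\alpha_t\sum_{g\in S_t}u_g,
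\]
where $u_g$ is extended by zero to $\R^m$. Thus $\|U_t\|=H_t$. Define
\[
z^t=\sum_{j\le t}(|U_j|+U_j),\qquad y^t=\sum_{j\le t}(|U_j|-U_j),\qquad z=z^R,\qquad y=y^R.
\]
The vectors $z^t$ and $y^t$ are nonnegative, have disjoint supports and vanish on $F_t$. The pair
$(z,y)$ will be the primal-dual solution. By \eqref{adm},
\begin{equation}\label{l1}
2\sum_{t=1}^R\|U_t\|_1\le2\sqrt{n_0K}\sum_{t=1}^RH_t\le4\cdot2^L\sqrt{n_0Km}\le4\cdot2^{-h}m\le m/16.
\end{equation}
Let $c_*=H_R^2/8=4^{-P}m/2$, and define the seminorms
\[
\varphi_t(x)=\alpha_t\,\rho_{S_t,\sqrt K/16}(x),\qquad
\psi_t(x)=2\alpha_t\Bigl(\sum_{Z\in\mathcal Z_t}\rho_Z(x)+\gamma_{L+h}\|x_{F_t}\|\Bigr).
\]
The first one shields the current stage and the second one all later stages. For $1\le t\le R$, set
\begin{equation}\label{ell}
\begin{aligned}
\ell_t(x)&=(y^{t-1}-U_t)^Tx+\varphi_t(x)+\psi_t(x)+c_*,\\
\ell_t'(\lambda)&=(z^{t-1}+U_t)^T\lambda+\varphi_t(\lambda)+\psi_t(\lambda)+c_*,
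\end{aligned}
\end{equation}
and let $\ell_{R+1}(x)=y^Tx$ and $\ell'_{R+1}(\lambda)=z^T\lambda$. Finally, define
\begin{equation}\label{theta}
f_0(x)=\tfrac12\|x\|^2,\qquad f_t=\mathcal C(f_{t-1};\ell_t,\ell_t')\quad(1\le t\le R+1),
\qquad\theta=f_{R+1}.
\end{equation}

\begin{lemma}\label{valid}
For every outcome of the construction, all pairs $(\ell_t,\ell_t')$ are compatible. The problem
$\min\{\theta(x)\mid x\ge0\}$ belongs to $\mathcal P_m$ with $x^0=\one$. Its optimal value is $0$,
and $(z,y)$ is a saddle point of its Lagrangian function.
\end{lemma}
\pf Let $t\le R$. By \eqref{sand} and the disjointness of the pools in $\mathcal Z_t$,
\begin{equation}\label{lip}
\varphi_t(x)+\psi_t(x)\le\Bigl(\frac1{16}+4\cdot2^{-h}(\sqrt L+1)\Bigr)H_t\|x_{F_{t-1}}\|
\le\frac{H_t}4\|x_{F_{t-1}}\|.
\end{equation}
Hence $(\ell_t')^*$ takes only the values $-c_*$ and $+\infty$, and it is finite only at points
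$x=z^{t-1}+U_t+\xi$ where $\xi$ is supported on $F_{t-1}$ and $\|\xi\|\le H_t/4$. At such a point,
\[
\ell_t(x)\le-U_t^T(U_t+\xi)+\frac{H_t}4\|U_t+\xi\|+c_*\le-\frac7{16}H_t^2+c_*\le-c_*.
\]
This proves compatibility for $t\le R$. For $t=R+1$ it follows from $y^Tz=0$.

By Lemma \ref{persist}, $\theta$ is finite and convex, so all subproblems have unique solutions. By
\eqref{l1} and \eqref{lip}, all values $\ell_t(\one)$ and $\ell_t'(\one)$ are at most
$m/16+m/4+m/8<m/2=f_0(\one)=f_0^*(\one)$. Lemma \ref{persist} thus gives
$\one\in\partial\theta(\one)$. It also gives $\theta(x)\ge y^Tx$ for all $x$, and
$\theta(z)\le(\ell'_{R+1})^*(z)=0$. As $y,z\ge0$ and $y^Tz=0$, the remaining assertions
follow.\epf

\section{The lower bound}\label{sec:lower}

Following the roadmap in Section \ref{sec:road}, it remains to verify \eqref{test}. For
$1\le t\le R$, we introduce the intermediate functions
\[
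\bar\ell_t(x)=(y^t)^Tx+\psi_t(x)+c_*,\qquad
\bar\ell_t'(\lambda)=(z^t)^T\lambda+\psi_t(\lambda)+c_*.
\]
We first compare $\ell_t$ with $\bar\ell_t$, and then $\bar\ell_t$ with the later functions.

\subsection{Analysis for the current stage}

\begin{lemma}\label{current}
Let $t\le R$, and let $(D,r)$ be determined by the stages before $t$. Let $(x,\lambda)$ satisfy
$\lambda\in\partial f_t(x)$ and $Dx+\lambda=r$. With probability at least $1-(mW)^{-6}$,
\[
\ell_t(x)\ge\bar\ell_t(x)\qquad\hbox{and}\qquad\ell_t'(\lambda)\ge\bar\ell_t'(\lambda).
\]
\end{lemma}
\pf Since $y^{t-1}-U_t=y^t-|U_t|$ and $z^{t-1}+U_t=z^t-|U_t|$, we have to show that
\begin{equation}\label{front}
|U_t|^Tx\le\varphi_t(x)\qquad\hbox{and}\qquad|U_t|^T\lambda\le\varphi_t(\lambda).
\end{equation}
Fix $g\in S_t$. Let $O$ be an orthogonal map that acts only on the group $g$ and fixes $u_g$. By
\eqref{ell}, the functions $f_0$, $\ell_j$ and $\ell_j'$ with $j\le t$ are invariant under $O$.
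Maxima and conjugates preserve this invariance, so $f_t(Ox)=f_t(x)$, and hence
$\lambda^T(Ox-x)\le0$. Let $x^\perp$ and $\lambda^\perp$ be the components of $x_g$ and $\lambda_g$
orthogonal to $u_g$. Maximizing over $O$ gives
$\|\lambda^\perp\|\|x^\perp\|\le(\lambda^\perp)^Tx^\perp$. Thus $ax^\perp=(1-a)\lambda^\perp$ for
some $a\in[0,1]$. Because $D$ is diagonal, $(x_g,\lambda_g)$ satisfies \eqref{struct} for the
restriction of $(D,r)$ to $g$.

Condition on the earlier stages and on $S_t$. Then $(D,r)$ is fixed, and the $K$ vectors $u_g$ are
independent. By Lemmas \ref{group} and \ref{hoef}, at most $2^{-9}K$ of them fail to be good, except
with probability $\exp(-2^{-10}K/3)\le(mW)^{-6}$. Put $w_g=1/32$ if $u_g$ is good and $w_g=1$
otherwise. Then $\|w\|^2\le(2^{-10}+2^{-9})K\le K/256$, and \eqref{sand} yields
\[
|U_t|^Tx\le\alpha_t\sum_{g\in S_t}w_g\|x_g\|\le\varphi_t(x).
\]
The same weights work for $\lambda$, so \eqref{front} holds.\epf

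\subsection{Analysis for the later stages}

\begin{lemma}\label{later}
Let $t\le R$, and suppose that $x$ satisfies \eqref{children} for every splitting performed after
stage $t$. Then
\[
\bar\ell_t(x)\ge\ell_j(x)\quad\hbox{and}\quad\bar\ell_t'(x)\ge\ell_j'(x)\qquad(t<j\le R+1),
\]
and moreover $\bar\ell_t(x)\ge y^Tx+c_*$.
\end{lemma}
\pf We claim that, for $t<j\le R$,
\begin{equation}\label{budget}
\psi_j(x)+2\alpha_j\sum_{g\in S_j}\|x_g\|\le\psi_{j-1}(x).
\end{equation}
Stage $j$ starts from some pool $Z$ and descends from it to $S_j$. By \eqref{children}, the value
$\rho_Z(x)$ is at least $\rho_{S_j}(x)=\sum_{g\in S_j}\|x_g\|$ plus the values $\rho_{Z'}(x)$ of the
unvisited pools $Z'$ created on the way. If stages $j-1$ and $j$ belong to the same phase, then
$Z\in\mathcal Z_{j-1}$, $\alpha_j=\alpha_{j-1}$ and $F_j\subset F_{j-1}$, so \eqref{budget} follows.
Otherwise $Z\subseteq F_{j-1}$ is a new root, $\mathcal Z_{j-1}$ is empty and
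$\alpha_{j-1}=2\alpha_j$. In this case \eqref{budget} follows from
\[
\psi_{j-1}(x)=4\alpha_j\gamma_{L+h}\|x_{F_{j-1}}\|
\ge2\alpha_j\bigl(\rho_Z(x)+\gamma_{L+h}\|x_{F_j}\|\bigr).
\]

Each of the numbers $\pm U_j^Tx$, $|U_j|^Tx$ and $\varphi_j(x)$ is at most
$\alpha_j\sum_{g\in S_j}\|x_g\|$. Hence \eqref{budget} gives
\[
\max\{\ell_j(x),\bar\ell_j(x)\}\le\bar\ell_{j-1}(x),\qquad
\max\{\ell_j'(x),\bar\ell_j'(x)\}\le\bar\ell_{j-1}'(x).
\]
The lemma follows by induction on $j$, together with $\bar\ell_R(x)\ge y^Tx+c_*$ and
$\bar\ell_R'(x)\ge z^Tx+c_*$.\epf

\subsection{Completion of the proof}

\begin{theorem}\label{lower}
Let $L,P$ be admissible, and let $\theta$ be the random function \eqref{theta}. Consider a method of
width $W$ that stops after fewer than $R=2^LP$ rounds. With probability at least $1-1/m$, its output
satisfies
\begin{equation}\label{gap}
\theta(\bar x)-y^T\bar x\ge4^{-P-1}m.
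\end{equation}
\end{theorem}
\pf We condition on the randomness of the method, and we extend its rules arbitrarily to histories
that cannot occur. We append one round consisting of the subproblem with $D=\beta I$ and
$r=\beta\bar x$, where $\beta=m^2/c_*$. There are now at most $R$ rounds and at most $mW$
subproblems.

Consider the simulated run in which the subproblems of round $t$ are solved with $f_t$ in place of
$\theta$. The function $f_t$ is determined by the stages up to $t$. Hence the pairs $(D,r)$ of round
$t$ are determined by the stages before $t$, and their answers $(x,\lambda)$ by the stages up to
$t$. We apply Lemma \ref{current} to every subproblem. We apply Lemma \ref{split} to both $x$ and
$\lambda$ at each of the at most $m^2$ later splittings, conditionally on everything drawn before
that splitting. The probability that any of these conclusions fails is at most
$mW(1+4m^2)(mW)^{-6}\le1/m$.

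Suppose that none fails. By Lemmas \ref{current} and \ref{later}, every answer of round $t$
satisfies \eqref{test}, and also $\ell_t(x)\ge y^Tx+c_*$. Since $f_t\ge\ell_t$ and
$f_t^*\ge\ell_t'$, repeated use of Lemma \ref{persist} gives
\[
\lambda\in\partial\theta(x)\qquad\hbox{and}\qquad\theta(x)=f_t(x)\ge y^Tx+c_*.
\]
Each subproblem has a unique solution, so the simulated run coincides with the true run on $\theta$.
The solution $x$ of the appended subproblem minimizes $\theta(x)+\frac\beta2\|x-\bar x\|^2$.
Therefore
\[
\theta(\bar x)\ge y^Tx+c_*+\frac\beta2\|x-\bar x\|^2\ge y^T\bar x+c_*-\frac{\|y\|^2}{2\beta}
\ge y^T\bar x+\frac{c_*}2,
\]
where we used $\|y\|\le m$ from \eqref{l1}. This is \eqref{gap}.\epf

\noindent{\bf Proof of the lower bound in Theorem \ref{main}}. We have $4^h=O(\kappa)$, so
$2n_04^hK=O(\ln^4m\,\ln(mW))$. Hence there is an absolute constant $c_1>0$ such that
\begin{equation}\label{c1}
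2^L\le2c_1\tau/\ln^2m\qquad\hbox{implies}\qquad 2n_0\,4^{L+h}K\le m.
\end{equation}
Let $c\le c_1/7$. The assumption on $\eps$ gives $1<\ln(1/\eps)\le c_1\tau/\ln^2m$. Choose $L$ and
$P$ such that
\[
c_1\tau/\ln^2m\le2^L\le2c_1\tau/\ln^2m,\qquad P=\bigl\lfloor\log_4\bigl(1/(5\eps)\bigr)\bigr\rfloor .
\]
Since $\eps\le1/20$, we have $\frac17\ln(1/\eps)\le P\le\ln(1/\eps)\le2^L$. Thus $L$ and $P$ are
admissible. By Lemma \ref{valid} and \eqref{l1}, every $\eps$-solution satisfies
\[
\theta(\bar x)-y^T\bar x\le\eps m+\eps\|y\|_1\le\tfrac{17}{16}\eps m<4^{-P-1}m.
\]
By Theorem \ref{lower}, a method with fewer than $2^LP$ rounds returns an $\eps$-solution of the
random problem with probability at most $1/m<1/2$. The same is then true for some fixed problem of
the family. Hence $\mathcal N(m,W,\eps)\ge2^LP\ge c\tau\ln(1/\eps)/\ln^2m$.\epf

\section{Panorama}\label{sec:pan}

Theorem \ref{main} describes the regime of linear convergence, which sets in after about $\tau$
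rounds. We now turn to shorter runs. For a saddle point $(x^*,\lambda^*)$ of \eqref{P}, let
\[
\mathrm{gap}(x)=\theta(x)-\theta^*-(\lambda^*)^T(Ax-b),\qquad
E=\|A(x^0-x^*)\|^2+\|\lambda^0-\lambda^*\|^2.
\]
Consider the scheme \eqref{HXY} with $\beta=1$. The proof of \cite[Theorem 3.1]{HXY} discards a
nonnegative term that is at least $\mathrm{gap}(\tilde x^k)$. If this term is kept, the proof shows
that $\nu^{-1}\|A(x^k-x^*)\|^2+\|\lambda^k-\lambda^*\|^2$ decreases by at least
$2\,\mathrm{gap}(\tilde x^k)$ in each iteration. As in \cite{HY12}, the average $\bar x$ of the first
$k$ predictors therefore satisfies
\begin{equation}\label{ergodic}
\mathrm{gap}(\bar x)\le\frac{E}{2\nu k}.
\end{equation}

\begin{theorem}\label{short}
Let $1\le k\le c_1\tau/\ln^2m$, with $c_1$ as in \eqref{c1}. For every method of width $W$ with $k$
rounds, there are a problem in $\mathcal P_m$ and a saddle point of it such that
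$\mathrm{gap}(\bar x)\ge E/(192k)$ with probability at least $1-1/m$.
\end{theorem}
\pf Take $P=1$ and $k<R=2^L\le2k$. These values are admissible by \eqref{c1}. We have
$\|z\|^2+\|y\|^2=4\sum_t\|U_t\|^2=4Rm$. Since $z,y\ge0$, it follows that
$E=\|z-\one\|^2+\|y-\one\|^2\le6Rm\le12km$. By Theorem \ref{lower}, for some problem of the family,
$\mathrm{gap}(\bar x)\ge m/16\ge E/(192k)$ with the stated probability.\epf

For $W$ polynomial in $m$, the two regimes fit together. Up to about $\sqrt m$ rounds, the guarantee
\eqref{ergodic} cannot be improved by more than a constant factor, although \eqref{HXY} uses one
fixed penalty and one subproblem per round. Beyond that point, and in the range of Theorem
\ref{main}, sequential path following is optimal up to logarithmic factors.

The lower bounds carry over to the multiple-block model
$\min\{\sum_{i=1}^p\theta_i(x_i)\mid\sum_{i=1}^pA_ix_i\ge b,\ x_i\in\X_i\}$ of \cite{HXY}, for every
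$p$. Take the hard problem as the first block, and let $\theta_i=0$ and $\X_i=\{0\}$ for $i\ge2$. A
subproblem for the first block has the form \eqref{sub}, and the other blocks reveal nothing. Thus
Theorems \ref{lower} and \ref{short} bound the number of Gauss-Seidel or Jacobi sweeps of any
extension of the ADMM built from such subproblems. The upper bound does not carry over in the same
way, because the algorithm of Section \ref{sec:alg} minimizes over all blocks jointly.

The lower bounds also cover working-set methods. Suppose that each subproblem may contain a further
closed proper convex function of at most $k'$ entries of $Ax-b$. For instance, it may keep $k'$ of
the inequalities exactly. The equation $Ds+\lambda=r$ then still holds in all other rows. Carry out
the construction with $We^{k'}$ in place of $W$, so that $k'\le2^{-10}K$. In the proof of Lemma
\ref{current}, put $w_g=1$ also for the groups that meet these $k'$ rows. We still have
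$\|w\|^2\le K/256$, and nothing else changes. Hence the lower bounds hold with
$\tau=\sqrt{m/(k'+\ln(mW))}$.

\section{Conclusions}\label{sec:con}

Linear inequality constraints can be handled by the subproblems designed for equality constraints,
but the number of subproblems changes. One suffices for equalities. For $m$ inequalities, about
$\sqrt{m/\ln(mW)}\,\ln(1/\eps)$ rounds of $W$ subproblems are necessary and sufficient, whatever
penalty rule and correction step are used. In particular, a worst-case improvement of the exponent
$1/2$ with polynomial work must use more about the objective function than these subproblems reveal.

Our results have several limits. The two bounds in Theorem \ref{main} differ by a factor of order
$(\ln m)^{7/2}$. The constant $c$ is extremely small, and we have not tried to optimize it, so the
lower bounds are asymptotic statements. They concern general convex objectives, and they do not
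bound the running time of algorithms for explicitly given linear programs. The penalty matrices are
diagonal. This is used in Lemma \ref{current}, and we do not know whether the lower bound persists
for arbitrary positive definite matrices. Finally, when each subproblem may involve only one of
several blocks, we have proved a lower bound but no matching upper bound.

\end{document}
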